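# Minimax Rates for Impulse-Driven Hammerstein Systems Depend on Whether Sampling Lags Repeat

Claude

*Autonomous unpublished manuscript*

Abstract— **The nonlinearity of a continuous-time Hammerstein system is estimated at a point from $n$ samples. The input samples are independent, have a smooth even density, and excite the dynamics as impulses. The nonlinearity is odd with $s$ bounded derivatives, and the impulse response is only known to be exponentially bounded. Let $r=s/(2s+1)$. We find the minimax rate for every sampling with distinct time differences. For the instants $t_i=i^\alpha$, $0<\alpha<1$, we show that it is $n^{-\alpha r}$. If the output is read without delay, moving the $i$th instant by at most $i^{-\rho}$ can restore the rate $n^{-r}$ when $\rho<1$, but not when $\rho>1$. If, instead, the response is $\gamma$-Hölder apart from a direct term, the rate $n^{-r}$ is attainable without delay exactly when $\alpha+2\gamma\ge1$.**

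Keywords— **Hammerstein system, nonparametric identification, nonuniform sampling, minimax lower bound.**

## I. Introduction

Kernel estimates of the nonlinearity in a Hammerstein system were introduced in [2] and carried over to continuous time in [3]; see also [4]. Greblicki [1] asked how the choice of sampling instants $t_i$ affects them. For $t_i=i^\alpha$ he gave the rate $O(n^{-2/5})$ if $\alpha\ge4/5$ and $O(n^{-\alpha/2})$ otherwise. He also argued that his estimates can fail for $t_i=\ln i$ and on a finite horizon. These statements concern particular algorithms. We ask what any algorithm can achieve.

The question needs an exact model, because the white noise calculus of [1] is not consistent under dense sampling; see Section II. We retain the independence of input samples and the regression identity on which [1] rests, and we give up bounded output variance. This leads to a system excited by impulses at the sampling instants.

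In this model the spacing of the instants does not determine the attainable accuracy. Each distinct lag $t_i-t_j$ brings a new unknown value of the impulse response. When lags do not repeat, these values cannot be learned, and our lower bound matches a weighted kernel algorithm. For $t_i=i^\alpha$, $\alpha<1$, the $n$ observations are worth only $t_n$ ordinary ones. For undelayed readings, all $n$ become useful after the instants are rounded to a dyadic clock, although the rounding changes the gaps by a vanishing fraction. We find the critical exponent of this displacement, and the critical smoothness of the response that makes it unnecessary. We know of no earlier minimax bounds for this sampling problem.

Several ideas are borrowed. Loss of accuracy from a growing number of nuisance parameters goes back to Neyman and Scott [5]. Lower bounds with random interference coefficients are used for network experiments in [6] (see also [7]), where the coefficients are not tied together by lags. That dependent errors need not hinder the estimation of a centered regression is known from [8], [9]. There the errors are independent of the design, whereas here the main error is generated by the inputs. Our predictor is a version of the weighted majority rule [10]. Harrison [11] applied o-minimal point counting to additive relations among irrational powers, and Lemma 5 uses a projective variant of his argument.

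## II. Statement of the problem

The instants $0\le t_1<t_2<\cdots$ and a delay $\lambda\ge0$ are known. We observe $U_i=U(t_i)$ and $Y_i=Y(t_i+\lambda)$ for $i\le n$. The nonlinearity is $m$, the impulse response is $k$, and $d_{ij}=\lambda+t_i-t_j$ is the *lag* of the pair $(i,j)$.

The analysis in [1] treats the $U_i$ as independent and, with $Em(U_i)=0$, uses the identity
$$E\{Y_i\mid U_j\}=k(d_{ij})m(U_j). \tag{1}$$
By Bessel's inequality, these two properties imply $EY_i^2\ge Em^2(U_1)\sum_jk^2(d_{ij})$. For $k(t)=e^{-t}$ and $t_i=i^\alpha$, $\alpha<1$, the sum is unbounded. The output therefore cannot also be stationary with finite variance, as it is taken to be in [1]. We keep independence and (1), and study
$$Y_i=\sum_{j=1}^nk(d_{ij})m(U_j)+Z_i,\qquad i=1,\dots,n. \tag{2}$$
This is the disturbed response of the linear subsystem to $\sum_{j\le n}m(U_j)\delta(t-t_j)$. All our results refer to (2).

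We estimate $\mu(u)=k(\lambda)m(u)$ at a fixed point $u>0$. Fix an integer $s\ge1$ and numbers $\beta,\sigma>0$, and put $r=s/(2s+1)$. We assume the following.

- The $U_i$ are independent copies of a variable $U$ with finite variance and an even density $f$. The derivatives of $f$ of orders $0,\dots,s$ are bounded and continuous, and $f(u)>0$.
- The function $m$ belongs to the class $\mathcal M$ of odd functions whose derivatives of orders $0,\dots,s$ are continuous and bounded by 1.
- The response $k$ belongs to the class $\mathcal K$ of functions with $k(t)=0$ for $t<0$ and $|k(t)|\le e^{-\beta t}$ for $t\ge0$.
- The sequence $\{Z_i\}$ is independent of $\{U_i\}$, and $EZ_i^2\le\sigma^2$. It may be arbitrarily correlated.

The symmetry assumptions and the exponential bound are those of [1].

For $0<\gamma\le1$, let $\mathcal K_\gamma$ consist of those $k\in\mathcal K$ for which $g(t)=e^{\beta t}k(t)$ satisfies $|g(t)-g(t')|\le|t-t'|^\gamma$ for $t,t'>0$. The value $k(0)\in[-1,1]$ is left free, so direct transmission from input to output is allowed.

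As in [1], accuracy is measured in probability. Fix $0<\delta\le1/4$. For $\mathcal K'\subseteq\mathcal K$, the minimax error $R_n(\mathcal K')$ is the infimum of those $\varepsilon$ for which some estimate $\mu_n$ satisfies
$$P\{|\mu_n-\mu(u)|>\varepsilon\}\le\delta$$
for all $k\in\mathcal K'$, all $m\in\mathcal M$, and all admissible disturbances. Clearly $R_n\le1$. Our algorithms do not use the form of $f$. Our lower bounds hold even if $f$ is known and the $Z_i$ are independent $N(0,\sigma^2)$ variables.

A pair $(i,j)$ with $i\ne j$ is *active* if $d_{ij}\ge0$. It is *private* if it is active and no other pair with indices at most $n$ has the same lag. Define
$$\nu_i=1+\sum_{j:\,(i,j)\text{ active}}e^{-2\beta d_{ij}},\qquad \nu_i^*=1+\sum_{j:\,(i,j)\text{ private}}e^{-2\beta d_{ij}},$$
$$N_n=\sum_{i=1}^n\frac1{\nu_i},\qquad N_n^*=\sum_{i=1}^n\frac1{\nu_i^*}.$$
Then $1\le N_n\le N_n^*\le n$.

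Positive constants $c,C$ may change from line to line and never depend on $n$, $k$, or $m$. In Theorems 1–3 they do not depend on the instants either. We write $a_n\asymp b_n$ if $cb_n\le a_n\le Cb_n$ for large $n$.

## III. Algorithms

Let $K$ be a bounded kernel supported in $[-1,1]$, with $\int K=1$ and $\int v^lK(v)\,dv=0$ for $1\le l<s$. Put
$$K_h(v)=\frac1hK\Big(\frac vh\Big),\qquad \psi(v)=\frac12\,[K_h(u-v)-K_h(u+v)].$$
The function $\psi$ is odd. The *weighted algorithm* is
$$\hat\mu_n=\frac{\sum_{i=1}^n\nu_i^{-1}Y_i\psi(U_i)}{\sum_{i=1}^n\nu_i^{-1}K_h(u-U_i)},\qquad h=N_n^{-1/(2s+1)}, \tag{3}$$
with value zero if the denominator vanishes.

The *predictive algorithm* is defined for $\lambda=0$. It uses a tolerance $L>0$ and a finite set $\Theta$ of candidate systems $\theta=(k',m')$. Candidate $\theta$ predicts
$$X_i^\theta=\sum_{j<i}k'(d_{ij})m'(U_j).$$
A prediction *misses* if it differs from $Y_i$ by more than $L$. Each candidate starts with weight 1, which is halved after each of its misses. Let $\hat X_i$ be the smallest weighted median of the $X_i^\theta$, under the weights held before step $i$. With $\iota^2=-1$, $\omega=1/(2L+2)$, and $h=n^{-1/(2s+1)}$, set
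$$\Phi(v)=\frac1n\sum_{i=1}^ne^{\iota\omega(Y_i-\hat X_i)}K_h(v-U_i),\qquad \tilde\mu_n=\frac1{2\omega}\arg\big[\Phi(u)\overline{\Phi(-u)}\big]. \tag{4}$$
We take the principal argument, with $\arg0=0$. The exponential turns the prediction errors, some of which may be large, into a common factor whose phase cancels.

## IV. Convergence of the algorithms

Theorem 1: For every sampling and every $\lambda\ge0$,
$$R_n(\mathcal K)\le CN_n^{-r}.$$

Proof: Since $R_n\le1$, we may assume that $N_n$ is large. Divide the numerator and denominator of (3) by $N_n$. By symmetry and Taylor's formula, the numerator has mean
$$\int K_h(u-v)\mu(v)f(v)\,dv=\mu(u)f(u)+O(h^s).$$
Split it according to (2) into the terms with $j=i$, the terms with $j\ne i$, and the disturbance terms. The first group consists of independent variables and the third of orthogonal ones. Lemma 3 in the Appendix applies to the second. As $E\psi^2(U)\le C/h$, the variance is at most
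$$\frac C{N_n^2h}\sum_i\nu_i^{-2}\Big(1+\sum_{j\ne i}k^2(d_{ij})+\sigma^2\Big)\le\frac C{N_nh}.$$
The denominator has mean $f(u)+O(h^s)$ and obeys the same variance bound. Both mean square errors are thus $O(N_n^{-2r})$. Chebyshev's inequality and $f(u)>0$ complete the proof. ■

For (4) we need the mistake bound of [10] in the following form.

Lemma 1: Let $S$ and $S_\theta$ be the numbers of misses of $\hat X$ and $X^\theta$ in $n$ steps. Then $S\le4(\ln|\Theta|+S_\theta)$ for every $\theta\in\Theta$.

Proof: If the median misses, so do candidates holding at least half of the total weight. The total is then multiplied by at most $3/4$. Hence $2^{-S_\theta}\le(3/4)^S|\Theta|$, and $\ln(4/3)>1/4$. ■

For $\lambda=0$, put $\|k\|_n^2=n^{-1}\sum_{j<i\le n}k^2(t_i-t_j)$.

Theorem 2: Let $\lambda=0$. Suppose that $\mathcal K'\subseteq\mathcal K$ is covered by at most $e^{n/80}$ balls of radius $D$ in $\|\cdot\|_n$. Then $R_n(\mathcal K')\le Cn^{-r}$, where $C$ may depend on $D$.

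Proof: We may assume that $n$ is large. Let $\varepsilon=10/\sqrt n$. For $m\in\mathcal M$, take its values at the multiples of $\varepsilon$ in $[0,1/\varepsilon]$ and round them down to multiples of $\varepsilon$. Since $m(0)=0$ and $m$ is 1-Lipschitz, this divides $\mathcal M$ into at most $3^{1/\varepsilon^2}\le e^{n/80}$ classes. Two members $m,m'$ of one class differ by at most $3\varepsilon$ on $[-1/\varepsilon,1/\varepsilon]$, so
$$E(m(U)-m'(U))^2\le(9+4EU^2)\varepsilon^2\le C/n.$$
Let $\Theta$ consist of all pairs formed by the center of a ball and a fixed representative of a class. Then $\ln|\Theta|\le n/40$.

For the candidate $\theta=(k',m')$ corresponding to the true system,
$$Y_i-X_i^\theta=\mu(U_i)+Z_i+\sum_{j<i}k(d_{ij})(m-m')(U_j)+\sum_{j<i}(k-k')(d_{ij})m'(U_j).$$
Each sum has independent centered terms. Therefore
$$\frac1n\sum_iE(Y_i-X_i^\theta)^2\le4(1+\sigma^2+C+D^2)=:C_1.$$
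Take $L^2=80C_1/\delta$. By Markov's inequality, $S_\theta\le n/40$ with probability at least $1-\delta/2$. On this event Lemma 1 gives $S\le n/5$.

Put $e_i=Y_i-\hat X_i-\mu(U_i)$ and $\chi=n^{-1}\sum_ie^{\iota\omega e_i}$. If $\hat X_i$ does not miss, then $|\omega e_i|\le1/2$. On the same event, therefore,
$$|\chi|\ge\tfrac45\cos\tfrac12-\tfrac15>\tfrac12. \tag{5}$$

The variable $e_i$ is a function of the disturbances and of $U_1,\dots,U_{i-1}$. Consequently,
$$\Phi(v)-\chi\,E\{e^{\iota\omega\mu(U)}K_h(v-U)\}$$
is an average of $n$ martingale differences with second moments at most $C/h$. The expectation in this expression is $f(v)e^{\iota\omega\mu(v)}+O(h^s)$. Thus, with probability at least $1-\delta/2$,
$$|\Phi(\pm u)-\chi f(u)e^{\pm\iota\omega\mu(u)}|\le Cn^{-r}$$
for both signs. It follows that
$$\Phi(u)\overline{\Phi(-u)}=|\chi|^2f^2(u)e^{2\iota\omega\mu(u)}+O(n^{-r}).$$
Since $|2\omega\mu(u)|\le1$, this and (5) give $|\tilde\mu_n-\mu(u)|\le Cn^{-r}$. ■

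Corollary 1: Let $\lambda=0$.

(a) If $t_1,\dots,t_n$ are multiples of $\tau_n$ and $n\tau_n/\ln^2n\to\infty$, then $R_n(\mathcal K)=O(n^{-r})$.

(b) If $n^{-1}\sum_{j<i\le n}e^{-\beta(t_i-t_j)}=O(n^{2\gamma})$, then $R_n(\mathcal K_\gamma)=O(n^{-r})$.

Proof: (a) At most $\ln n/(\beta\tau_n)$ distinct lags lie in $(0,\beta^{-1}\ln n]$. Round $k$ at these lags to multiples of $1/n$, and replace it by zero at the others. There are $e^{o(n)}$ possible outcomes $k'$, and $\|k-k'\|_n\le1$. Theorem 2 applies.

(b) On a unit interval, the functions bounded by 1 with $\gamma$-Hölder constant 1 have a uniform $\varepsilon$-net of logarithmic size at most $C\varepsilon^{-1/\gamma}$; see [12]. For $\varepsilon\ge1$ the zero function suffices. Approximate $e^{\beta t}k(t)$ within $\varepsilon e^{\beta l/2}$ on $(l,l+1]$, for $l=0,1,\dots$. The total logarithmic size is at most $C\varepsilon^{-1/\gamma}$, and $|k(t)-k'(t)|\le\varepsilon e^{-\beta t/2}$ for $t>0$. With $\varepsilon=C'n^{-\gamma}$ and $C'$ large, Theorem 2 applies with bounded $D$. ■

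## V. Lower bounds

Both lower bounds use the same two characteristics. Choose a compact interval $I\subset(0,\infty)$, not containing $u$, on which $f>0$. Let $m_0\in\mathcal M$ be nonzero and vanish outside $I\cup(-I)$. Choose $a>0$ with $[u-a,u+a]\subset(0,\infty)\setminus I$. Let $b_0$ be a smooth function supported in $[-a,a]$, with $b_0(0)>0$ and derivatives of orders $0,\dots,s$ bounded by 1. For $0<h\le1$, put
$$b(v)=\operatorname{sign}(v)\,h^sb_0\Big(\frac{|v|-u}h\Big),\qquad m_\pm=m_0\pm b.$$
The supports of $m_0$ and $b$ are disjoint. Hence $m_\pm\in\mathcal M$ and
$$|m_+|=|m_-|\ge|m_0|,\qquad Eb^2(U)\le Ch^{2s+1}. \tag{6}$$

In this section the $Z_i$ are independent $N(0,\sigma^2)$ variables. The response $k$ is drawn at random, independently of inputs and disturbances. We write $P_\pm$ for the distribution of the data under $m_\pm$, with $k$ integrated out, and $\mathrm{TV}$ for the total variation distance between $P_+$ and $P_-$. The next lemma is Le Cam's argument; see [13].

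Lemma 2: Let $k(\lambda)=e^{-\beta\lambda}$ and $P\{k\in\mathcal K'\}\ge7/8$. If $M\ge1$ and $\mathrm{TV}^2\le CM\,Eb^2(U)$ for all $0<h\le1$, then $R_n(\mathcal K')\ge cM^{-r}$.

Proof: By (6), the choice $h=cM^{-1/(2s+1)}$ with $c$ small gives $\mathrm{TV}\le1/8$. The two error probabilities of any test between $P_+$ and $P_-$ then sum to at least $7/8$. An estimate with accuracy better than $e^{-\beta\lambda}b(u)$ would give a test for which they sum to at most $2(\delta+1/8)\le3/4$. Hence $R_n(\mathcal K')\ge e^{-\beta\lambda}b_0(0)h^s$. ■

Theorem 3: For every sampling and every $\lambda\ge0$,
$$R_n(\mathcal K)\ge c(N_n^*)^{-r}.$$
For $\lambda=0$, moreover, $R_n(\mathcal K_\gamma)\ge cn^{-r}$.

Proof: Let the $\xi_{ij}$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. Its Fisher information $J=\int (p')^2/p$ equals $\pi^2$. Set $k(\lambda)=e^{-\beta\lambda}$, set $k(d_{ij})=e^{-\beta d_{ij}}\xi_{ij}$ for private pairs, and let $k$ vanish elsewhere. Then $k\in\mathcal K$ and
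$$Y_i=e^{-\beta\lambda}m_\pm(U_i)+W_i,\qquad W_i=Z_i+\sum_{j:\,(i,j)\text{ private}}e^{-\beta d_{ij}}m_\pm(U_j)\xi_{ij}.$$

Condition on the inputs. The $W_i$ are independent, because no $\xi_{ij}$ occurs in two of them. By (6) and the symmetry of $\xi_{ij}$, their distributions are the same under both hypotheses. Stam's inequality [14] states that $1/J(X+X')\ge1/J(X)+1/J(X')$ for independent variables with finite Fisher information. It yields
$$\frac1{J(W_i)}\ge\sigma^2+\frac1{\pi^2}\sum_{j:\,(i,j)\text{ private}}e^{-2\beta d_{ij}}m_0^2(U_j). \tag{7}$$

For a density $p$ with Fisher information $J$, the Cauchy–Schwarz inequality gives
$$\int\big(\sqrt{p(x-z)}-\sqrt{p(x)}\big)^2dx\le z^2J/4.$$
The two conditional distributions of $Y_i$ differ by a shift of size at most $2|b(U_i)|$. Their squared Hellinger distance is therefore at most $b^2(U_i)J(W_i)$.

The squared Hellinger distance is subadditive for products and dominates $\mathrm{TV}^2$. The right side of (7) does not involve $U_i$. Averaging over the inputs and using Lemma 4, we get
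$$\mathrm{TV}^2\le C\,Eb^2(U)\sum_i\frac1{\nu_i^*}.$$
Lemma 2 gives the first claim.

For the second, take $k(0)=1$ and $k=0$ elsewhere. This response belongs to $\mathcal K_\gamma$, and the same argument applies with $J(W_i)=\sigma^{-2}$. ■

The irregularity of these responses is immaterial for the first claim. The distribution of the data depends on finitely many values of $k$, and it does so continuously in total variation. Interpolating the values of $e^{\beta t}k(t)$ as a function of $e^{-t}$ and taking Bernstein polynomials, we can approximate them using responses $e^{-\beta t}P(e^{-t})$, with $P$ a polynomial and $|P|\le1$ on $[0,1]$. Thus the bound holds even if the dynamics is known to obey a stable state equation of unknown order.

The next theorem treats responses with a prescribed modulus of continuity. Nearly equal lags now share information, so the outputs are no longer conditionally independent.

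Theorem 4: Let $\lambda=0$, $0<\alpha<1$, and $t_i=i^\alpha+O(i^{-\rho})$ with $\rho>1$. If $\alpha+2\gamma<1$, there is $\eta>0$ such that, for large $n$,
$$R_n(\mathcal K_\gamma)\ge cn^{-(1-\eta)r}.$$

Proof: Choose $0<\epsilon\le1/2$ with $1+2\epsilon\le\rho$ and $2\gamma(1+\epsilon)<1-\alpha$. Put $\ell=n^{-1-\epsilon}$ and $w=n^{1-\alpha}$. The gaps between $t_1,\dots,t_n$ are at least $c/w$, and so exceed $2\ell$ for large $n$.

Call $(i,j,i',j')$ a *coincidence* if $(i,j)\ne(i',j')$, both lags lie in $[1/2,3]$, and the lags differ by less than $2\ell$. In a coincidence, $i\ne i'$ and $j\ne j'$. By Lemma 6, the number $Q$ of coincidences is at most $Cn^{1-\eta_0}w^2$ for some $\eta_0>0$. Choose $0<\eta\le\eta_0/3$ with $\eta+2\gamma(1+\epsilon)<1-\alpha$, and put $\kappa^2=n^\eta/w\le1$. Then
$$\kappa^{-2}n^\alpha+\kappa^4Q\le Cn^{1-\eta},\qquad \kappa\ell^{-\gamma}\ln n\to0. \tag{8}$$

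*The random response.* Let $\phi(x)=\cos(\pi x/2)$ for $|x|\le1$ and $\phi(x)=0$ otherwise. With independent standard normal $\xi_l$, set $k(0)=1$ and
$$k(t)=\kappa\sum_{l\in\mathbb Z:\ 1\le l\ell\le2}\xi_l\,\phi(t/\ell-l),\qquad t>0.$$
With probability tending to one, $\max_l|\xi_l|\le\ln n$. On $(0,\infty)$, the function $e^{\beta t}k(t)$ is then bounded by $C\kappa\ln n$ and has Lipschitz constant at most $C\kappa\ell^{-1}\ln n$. Its $\gamma$-Hölder constant is at most $C\kappa\ell^{-\gamma}\ln n$, so $k\in\mathcal K_\gamma$ by (8).

For $t,t'>0$, write $Ek(t)k(t')=\kappa^2\Psi(t,t')$. We have $0\le\Psi\le1$, and $\Psi(t,t)=1$ on $[5/4,7/4]$. Also $\Psi(t,t')=0$ unless $t,t'\in[1/2,3]$ and $|t-t'|<2\ell$.

*The divergence.* Given the inputs, the output vector is normal with mean $(m_\pm(U_i))_i$ and covariance $\Sigma_\pm=\Lambda+F_\pm\succeq\sigma^2I$. Here $\Lambda$ is diagonal, and
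$$\Lambda_{ii}=\sigma^2+\kappa^2\sum_{j<i}\Psi(d_{ij},d_{ij})m_\pm^2(U_j),$$
$$(F_\pm)_{ii'}=\kappa^2\sum_{j,j'}\Psi(d_{ij},d_{i'j'})m_\pm(U_j)m_\pm(U_{j'}).$$
The last sum runs over coincidences. By (6), $\Lambda$ is the same under both hypotheses. It depends only on the moduli $|U_j|$.

Put $G=F_+-F_-$, $x=(2b(U_i))_i$, and $y=\Lambda^{-1}x$. The symmetrized Kullback–Leibler divergence of the two conditional distributions is
$$\tfrac12\operatorname{tr}(\Sigma_-^{-1}G\Sigma_+^{-1}G)+\tfrac12x^T(\Sigma_+^{-1}+\Sigma_-^{-1})x. \tag{9}$$
The trace is at most $\sigma^{-4}\sum_{i,i'}G_{ii'}^2$. For either sign, $x=\Sigma y-Fy$, and hence
$$x^T\Sigma^{-1}x=x^Ty-x^T\Sigma^{-1}Fy\le x^Ty+\tfrac12x^T\Sigma^{-1}x+\tfrac12\sigma^{-2}|Fy|^2.$$
Thus (9) is at most
$$C\Big(\sum_{i,i'}G_{ii'}^2+x^Ty+|F_+y|^2+|F_-y|^2\Big). \tag{10}$$

*The expectation of (10).* The entry $G_{ii'}$ is a sum of terms
$$2\kappa^2\Psi(d_{ij},d_{i'j'})\,[m_0(U_j)b(U_{j'})+b(U_j)m_0(U_{j'})],\qquad j\ne j'.$$
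Lemma 3 gives $E\sum G_{ii'}^2\le C\kappa^4Q\,Eb^2(U)$.

For all $i$ larger than a constant, at least $ci^{1-\alpha}$ of the lags $d_{ij}$ lie in $[5/4,7/4]$. Since $\Lambda_{ii}$ is independent of $U_i$, Lemma 4 gives
$$Ex^Ty\le C\Big(1+\kappa^{-2}\sum_{i\le n}i^{\alpha-1}\Big)Eb^2(U)\le C\kappa^{-2}n^\alpha Eb^2(U).$$

To bound $(F_\pm y)_i$, condition on the moduli of the inputs. Their signs $\zeta_j$ are independent and symmetric. Each coincidence $(i,j,i',j')$ contributes $\zeta_j\zeta_{j'}\zeta_{i'}$ times a coefficient of modulus at most $C\kappa^2|b(U_{i'})|$. The index $j'$ differs from both $j$ and $i'$, so there are two cases.

- If $j\ne i'$, the product involves three distinct signs. For fixed $i$, each such product arises at most six times.
- If $j=i'$, the product is $\zeta_{j'}$, and $|t_j-(t_i+t_{j'})/2|<\ell$. This determines $j$, so the product arises at most once.

Distinct products are orthogonal. Summing over $i$ and averaging, we obtain $E|F_\pm y|^2\le C\kappa^4Q\,Eb^2(U)$.

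By (8), the expectation of (10) is at most $Cn^{1-\eta}Eb^2(U)$. The inputs have the same distribution under both hypotheses, so Pinsker's inequality gives the same bound for $\mathrm{TV}^2$. Lemma 2 completes the proof. ■

## VI. Sampling and convergence

If all positive differences of instants are distinct, every active pair is private. Theorems 1 and 3 then meet.

Corollary 2: If the numbers $t_i-t_j$, $j<i\le n$, are distinct, then
$$cN_n^{-r}\le R_n(\mathcal K)\le CN_n^{-r},$$
with constants independent of the instants.

For such sampling, uniformly consistent identification is possible if and only if $N_n\to\infty$.

We now return to the unfavorable samplings of [1]. For $t_i=\ln i$, an active pair has $j\le e^\lambda i$. Hence $\nu_i\le e^\lambda i$, and algorithm (3) converges at the rate $O((\ln n)^{-r})$.

For $\lambda=0$ we always have $\nu_i\le i$, so this rate holds for *every* sampling, even on a finite horizon. It cannot be improved in general. If $t_i\to T<\infty$ and the differences are distinct, as for $t_i=1-2^{-i}$, then $\nu_i\ge e^{-2\beta T}i$. Thus $R_n(\mathcal K)\asymp(\ln n)^{-r}$.

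For the same instants and $\lambda>0$, all but finitely many $i$ satisfy $t_i+\lambda\ge T$, and for these $\nu_i\ge cn$. Then $N_n$ is bounded, and no algorithm is uniformly consistent.

## VII. Convergence rate

We come to the family $t_i=i^\alpha$ examined in [1]. Its differences need not be distinct, but enough of them are private for every $\alpha$.

Theorem 5: Let $t_i=i^\alpha$ with $\alpha>0$. For every $\lambda\ge0$,
$$R_n(\mathcal K)\asymp n^{-r\min(\alpha,1)}.$$

Proof: If $\alpha\ge1$, the gaps are at least 1. Then $\nu_i\le C$ and $N_n\asymp N_n^*\asymp n$.

Let $\alpha<1$. Any unit interval to the left of $t_i+\lambda$ contains at most $Ci^{1-\alpha}$ instants. Hence $\nu_i\le Ci^{1-\alpha}$ and $N_n\ge cn^\alpha$.

For $j<i$ we have $t_i-t_j\le(i-j)i^{\alpha-1}$. Thus at least $i^{1-\alpha}-1$ indices $j$ satisfy $0<t_i-t_j<1$. By Lemma 5, all but $Cn^{\alpha(1-\alpha)}$ of them give private pairs. Consequently $\nu_i^*\ge ci^{1-\alpha}$ for $i\ge C'n^\alpha$, with $C'$ large, and
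$$N_n^*\le C'n^\alpha+C\sum_{i\le n}i^{\alpha-1}\le Cn^\alpha.$$
In both cases Theorems 1 and 3 give the result. ■

In model (2), the loss therefore begins at $\alpha=1$, not at $4/5$. With three derivatives, as assumed in [1], the minimax rate is $n^{-3\alpha/7}$ for $\alpha<1$. When $\alpha<14/15$, no algorithm attains the rates stated in [1] uniformly over our classes. The last theorem shows what removes the loss.

Theorem 6: Let $\lambda=0$, $0<\alpha<1$, and $0<\gamma\le1$.

(a) For every $\rho<1$, there is an increasing sequence with $|t_i-i^\alpha|\le i^{-\rho}$ for which $R_n(\mathcal K)\asymp n^{-r}$. For $\rho>1$ there is no such sequence.

(b) For $t_i=i^\alpha$, we have $R_n(\mathcal K_\gamma)\asymp n^{-r}$ if and only if $\alpha+2\gamma\ge1$.

(c) We have $R_n(\mathcal K_\gamma)\asymp n^{-r}$ for every increasing sequence of instants, bounded or not, if and only if $\gamma\ge1/2$.

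Proof: Theorem 3 supplies the lower bound $cn^{-r}$ in all three cases.

(a) For the first assertion we may assume $1-\alpha<\rho<1$. Let $\tau_i$ be the largest integer power of 2 not exceeding $\alpha i^{-\rho}$, and put
$$t_i=\tau_i\lfloor i^\alpha/\tau_i\rfloor. \tag{11}$$
The sequence increases, because $t_i>i^\alpha-\alpha i^{\alpha-1}\ge(i-1)^\alpha\ge t_{i-1}$. Its first $n$ terms are multiples of $\tau_n>\alpha n^{-\rho}/2$, so Corollary 1(a) applies. For $\rho>1$, use Theorem 4 with any Hölder exponent below $(1-\alpha)/2$.

(b) Here $n^{-1}\sum_{j<i\le n}e^{-\beta(t_i-t_j)}=O(n^{1-\alpha})$. Corollary 1(b) gives sufficiency, and Theorem 4 gives necessity.

(c) The same average never exceeds $n$, so Corollary 1(b) applies whenever $\gamma\ge1/2$. If $\gamma<1/2$, use (b) with $0<\alpha<1-2\gamma$. ■

The ratio of the $i$th gap of (11) to that of $\{i^\alpha\}$ tends to one, and so does the ratio of the horizons. Yet for $s=2$, $\alpha=1/2$, and $\lambda=0$, the two minimax rates are $n^{-2/5}$ and $n^{-1/5}$. No criterion based on the asymptotic size of the gaps and of the horizon can therefore determine the rate.

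## VIII. Final remarks

The lower bounds are minimax, and the unfavorable system may change with $n$. They concern model (2), not an input process with a fixed positive correlation time. Those for $\mathcal K_\gamma$ use the freedom of the direct term $k(0)$.

Algorithm (4) requires $\lambda=0$ and exponentially many candidates. It establishes what is attainable but is not meant for computation. We have not settled the endpoint $\rho=1$ in Theorem 6(a), nor the exact exponent of $R_n(\mathcal K_\gamma)$ when $\alpha+2\gamma<1$.

## Appendix

Lemma 3: If $\varphi(U)$ and $\psi(U)$ have zero means and finite variances, then, for any numbers $a_{ij}$,
$$E\Big(\sum_{i\ne j}a_{ij}\varphi(U_i)\psi(U_j)\Big)^2\le2E\varphi^2(U)\,E\psi^2(U)\sum_{i\ne j}a_{ij}^2.$$

Proof: Terms belonging to different unordered pairs $\{i,j\}$ are orthogonal, and each such pair contributes two terms. ■

Lemma 4: For any finite collection of numbers $0\le a_j\le1$,
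$$E\frac1{1+\sum_ja_jm_0^2(U_j)}\le\frac C{1+\sum_ja_j}.$$

Proof: Let $X=\sum_ja_jm_0^2(U_j)$. Since $\operatorname{var}X\le EX$, we have $P\{X<EX/2\}\le4/EX$. The expectation is thus at most $\min(1,6/EX)$. Finally, $EX=Em_0^2(U)\sum_ja_j$ and $Em_0^2(U)>0$. ■

Lemma 5: Let $t_i=i^\alpha$, $0<\alpha<1$, and $\epsilon>0$. For each $i\le n$, at most $C_{\alpha,\epsilon}n^\epsilon$ pairs $(i,j)$ with $0<t_i-t_j<1$ fail to be private.

Proof: First let $\alpha=p/q$ be rational. By Besicovitch's theorem [15], the positive $q$th roots of distinct positive integers free of $q$th powers are linearly independent over $\mathbb Q$. Each $t_i$ is a positive integer multiple of one such root. If $0<t_i-t_j<1$, then $t_i$ and $t_j$ involve different roots. Comparing coefficients in $t_i-t_j=t_{i'}-t_{j'}$ gives $i'=i$ and $j'=j$. All the pairs in question are private.

Now let $\alpha$ be irrational. If $(i,j)$ shares its lag with another pair $(i',j')$, then $(j/i,i'/i,j'/i)$ belongs to
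$$\mathcal X=\{(x,y,z)\in(0,\infty)^3:\ x\ne1,\ y\ne1,\ 1-x^\alpha-y^\alpha+z^\alpha=0\}.$$
For fixed $i$, different $j$ give different points. The set $\mathcal X$ is definable in the real exponential field, which is o-minimal [16]. By the Pila–Wilkie theorem [17], such a set has $O(n^\epsilon)$ rational points with numerators and denominators at most $n$ in modulus, provided it contains no semialgebraic arc. It remains to exclude such arcs.

We claim that, if $g_1,\dots,g_l$ are positive analytic algebraic functions on an interval with pairwise nonconstant ratios, then the $g_a^\alpha$ are linearly independent over the algebraic functions. Otherwise, take a shortest relation and divide it by one of its terms, say the first. On a subinterval this gives
$$1+\sum_aF_a=0,\qquad F_a=c_a(g_a/g_1)^\alpha,$$
with nonzero algebraic $c_a$. Each $F_a'/F_a$ is algebraic, so differentiation gives a shorter relation unless every $F_a$ is constant. Hence $g^\alpha$ is algebraic for some nonconstant algebraic $g$. Composing with a local inverse of $g$ shows that $v\mapsto v^\alpha$ is algebraic, which is false for irrational $\alpha$. The claim follows.

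A semialgebraic arc in $\mathcal X$ has a subarc parametrized by analytic algebraic functions $x,y,z$, not all constant. Group $1,x,y,z$ into classes of functions with constant ratios. By the claim, the terms of $1-x^\alpha-y^\alpha+z^\alpha$ cancel within each class. No class can have one member, and none has all four. There are thus two classes, each containing two terms of opposite signs. This forces $x=1$ or $y=1$, a contradiction. ■

Counts of the following kind are familiar in the theory of exponential sums, for example [18]. We need only a power saving, for which an elementary argument suffices.

Lemma 6: Let $0<\alpha<1$, $0<\epsilon\le1/2$, $t_i=i^\alpha+O(i^{-1-2\epsilon})$, $\ell=n^{-1-\epsilon}$, and $w=n^{1-\alpha}$. The number of coincidences defined in the proof of Theorem 4 is $O(n^{1-\eta_0}w^2)$, where $\eta_0=\min(\epsilon,\alpha,1-\alpha)/5$.

Proof: Put $H=n^{\eta_0}$ and write $i=j+p$, $i'=j'+p'$. We consider only pairs whose lags lie in $[1/2,3]$. For these, $p\le Cj^{1-\alpha}\le Cw$. Let
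$$\Gamma_p(x)=\ln\big((x+p)^\alpha-x^\alpha\big).$$
Writing $(x+p)^\alpha-x^\alpha=\alpha\int_x^{x+p}v^{\alpha-1}dv$, we find
$$\frac{1-\alpha}{x+p}\le-\Gamma_p'(x)\le\frac{1-\alpha}x. \tag{12}$$
For $j\ge j_0$, with $j_0$ a large constant,
$$\ln(t_{j+p}-t_j)=\Gamma_p(j)+O(j^{-1-2\epsilon}). \tag{13}$$

By (12) and (13), for fixed $p$ the logarithm of the lag decreases by at least $c/j\ge c/n$ when $j\ge j_0$ is replaced by a larger index. In a coincidence, the logarithms of the two lags differ by at most $4\ell=o(1/n)$. Therefore, given $p,p'$ and one of $j,j'$, the other has at most $j_0$ possible values. There are thus $O(nw^2/H)$ coincidences with $\min(j,j')\le n/H$.

Fix $p,p'$ and consider the coincidences with $j,j'>n/H$. By the preceding paragraph, $j'$ is a strictly increasing function of $j$ among them. Since $H^2\le n^\epsilon$, (13) gives
$$\Gamma_p(j)=\Gamma_{p'}(j')+O(\ell). \tag{14}$$
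Call $(p,p')$ *resonant* if two of these coincidences have indices $(j,j')$ and $(j+q,j'+q')$ with $1\le q,q'\le H$. A nonresonant pair has at most $1+2n/H$ coincidences. Nonresonant pairs therefore contribute $O(nw^2/H)$ in total.

Let $(p,p')$ be resonant. The numbers $(p+q)/j$, $(p'+q')/j'$, and $n\ell$ are all $O(H^{-3})$. By (12),
$$\Gamma_p(j)-\Gamma_p(j+q)=(1-\alpha)\frac qj\,(1+O(H^{-3})),$$
and the same holds with primes. Both decrements are at least $c/n$, and by (14) they differ by $O(\ell)$. Hence $j'/j=(q'/q)(1+O(H^{-3}))$.

Also $e^{\Gamma_p(j)}=\alpha pj^{\alpha-1}(1+O(H^{-3}))$, and likewise with primes. Using (14) again, we obtain
$$p'=p\,(q'/q)^{1-\alpha}+O(wH^{-3}).$$
There are $O(wH^2)$ choices of $(p,q,q')$. As $w\ge H^5$, the number of resonant pairs is
$$O\big(wH^2(1+wH^{-3})\big)=O(w^2/H).$$
Each has at most $n$ coincidences, which completes the proof. ■

## References

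[1] W. Greblicki, "Continuous-time Hammerstein system identification from sampled data," *IEEE Transactions on Automatic Control*, vol. 51, 2006.

[2] W. Greblicki and M. Pawlak, "Identification of discrete Hammerstein systems using kernel regression estimates," *IEEE Transactions on Automatic Control*, vol. 31, pp. 74–77, 1986.

[3] W. Greblicki, "Continuous-time Hammerstein system identification," *IEEE Transactions on Automatic Control*, vol. 45, pp. 1232–1236, 2000.

[4] W. Greblicki and M. Pawlak, *Nonparametric System Identification*. Cambridge: Cambridge University Press, 2008.

[5] J. Neyman and E. L. Scott, "Consistent estimates based on partially consistent observations," *Econometrica*, vol. 16, pp. 1–32, 1948.

[6] M. Cortez-Rodriguez, M. Eichhorn, and C. L. Yu, "Exploiting neighborhood interference with low order interactions under unit randomized design," arXiv:2208.05553, 2022.

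[7] V. Kandiros, C. Harshaw, and F. Sävje, "A design-based minimax theory for network experiments," arXiv:2608.04909, 2026.

[8] Y. Yang, "Nonparametric regression with dependent errors," *Bernoulli*, vol. 7, pp. 633–655, 2001.

[9] R. Kulik and M. Raimondo, "Wavelet regression in random design with heteroscedastic dependent errors," *Annals of Statistics*, vol. 37, pp. 3396–3430, 2009.

[10] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, pp. 212–261, 1994.

[11] J. Harrison, "Additive relations in irrational powers," arXiv:2512.04081, 2025.

[12] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Matematicheskikh Nauk*, vol. 14, no. 2, pp. 3–86, 1959.

[13] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[14] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, vol. 2, pp. 101–112, 1959.

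[15] A. S. Besicovitch, "On the linear independence of fractional powers of integers," *Journal of the London Mathematical Society*, vol. 15, pp. 3–6, 1940.

[16] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," *Journal of the American Mathematical Society*, vol. 9, pp. 1051–1094, 1996.

[17] J. Pila and A. J. Wilkie, "The rational points of a definable set," *Duke Mathematical Journal*, vol. 133, pp. 591–616, 2006.

[18] E. Fouvry and H. Iwaniec, "Exponential sums with monomials," *Journal of Number Theory*, vol. 33, pp. 311–333, 1989.
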